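# Online connected facility leasing with arbitrary scale factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the connected facility leasing problem, clients are served by leased facilities, which must be joined by permanent core edges that cost $M$ times their length. De Lima, San Felice and Lee gave $O(K\lg n)$-competitive algorithms for this problem and its multi-commodity version when $M=1$, where $n$ is the number of requests and $K$ is the number of lease types. They left the case $M>1$ open. For both problems and every $M\ge1$, we give randomized polynomial-time algorithms that are $O(\lg n\cdot\lg^3\min\{K,\lg n\})$-competitive against an oblivious adversary. This is asymptotically optimal for fixed $K$, and within a factor $O((\lg\lg n)^3)$ of optimal for all $K$. The main idea is to extend the core ahead of the demand by means of stable lotteries, a notion from social choice. With a weaker ratio, we also remove the restriction on the scale factors from the two variants in which core edges are leased.

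**Keywords:** leasing optimization, connected facility location, multi-commodity, competitive online algorithms, stable lotteries

## 1 Introduction

A **leasing problem** asks both which resources to acquire and for how long. Meyerson [14] introduced the model with the **parking permit problem**, whose randomized competitive ratio is $\Theta(\lg K)$ for $K$ lease types. He also gave an $O(\lg K\lg|V|)$-competitive algorithm for leasing a Steiner forest in a metric on $V$. Anthony and Gupta [3] studied offline leasing problems, and Bienkowski, Kraska and Schmidt [7] gave a deterministic online algorithm for leasing a Steiner tree. For the **facility leasing problem** with $n$ requests, Nagarajan and Williamson [15] obtained competitive ratio $O(K\lg n)$. Abshoff *et al.* [1] obtained a ratio that depends on the longest lease length instead.

In the **connected facility location problem**, open facilities must be joined to a root by core edges, whose lengths are multiplied by a scale factor $M\ge1$. It has $O(\lg n)$-competitive algorithms [17, 18]. In the **multi-commodity connected facility location problem** (MCFL) [10], requests are pairs of points, which may enter and leave the core only at open facilities. San Felice, Fernandes and Lintzmayer [16] gave an $O(\lg^2n)$-competitive algorithm for MCFL.

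De Lima, San Felice and Lee [12, 13] joined these two lines of work. In the **connected facility leasing problem** (CFLe) and its multi-commodity version (MCFLe), facilities are leased and core edges are bought. In the **leasing-connected facility leasing problem** (LeCFLe) and its multi-commodity version (MLeCFLe), core edges are leased too. Their guarantees require the smallest scale factor to be 1, and they pose the general case as an open problem. They also show that sample-and-augment, a standard method without leases, has ratio $\Omega(n)$ for CFLe already when $M=2$ and $K=1$.

### 1.1 Our contribution

We give online algorithms for all four problems with arbitrary scale factors; see Table 1. The algorithms are randomized and run in polynomial time, and the adversary is oblivious. Logarithms inside $O(\cdot)$ are taken to be at least 1.

**Table 1.** Competitive ratios. $K^F$ and $K^E$ count facility and edge lease types.

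| problem | earlier result | this paper (any scale factors) |
|---|---|---|
| CFLe, MCFLe | $O(K\lg n)$ if $M=1$ [12, 13] | $O(\lg n\cdot\lg^3\min\{K,\lg n\})$ |
| MCFL | $O(\lg^2n)$ [16] | $O(\lg n)$ |
| LeCFLe, MLeCFLe | $O(K^F\lg n+\lg K^E\lg\lvert V\rvert)$ if the smallest factor is 1 [13] | $O(\lg K^F\lg n+\sqrt{K^F}\lg K^E\lg\lvert V\rvert)$ |

The first row is our main result. With $K=M=1$ and free facilities, CFLe and MCFLe contain the online Steiner tree problem, whose $\Omega(\lg n)$ lower bound [11] also holds for randomized algorithms. Hence their optimal randomized ratio is $\Theta(\lg n)$ for fixed $K$, and lies between $\Omega(\lg n)$ and $O(\lg n(\lg\lg n)^3)$ in general. Even for $M=1$, the dependence on $K$ drops from linear to polylogarithmic.

When $M=1$, a client can afford a core edge to its own facility. For larger $M$, the core has to reach facilities that will be worth leasing later, and different facilities may be best for different lease lengths. We describe the quality of the facilities by $\kappa=O(\min\{K,\lg n\})$ rankings. Wherever demand accumulates, we make the core reach, for each ranking, a facility that is not too far away and is as good as any nearby one.

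Restoring this invariant only when it fails may cost $\kappa$ edges at every new location. We therefore treat the rankings as voters and the possible future extensions of the core as candidates, and we buy a few extensions drawn from a **stable lottery**. Whatever the future turns out to be, few voters prefer it to all the extensions bought. As a result, the average ranking needs only a constant number of repairs in a whole region of the metric.

Stable lotteries, and their computation by multiplicative weights, are due to Cheng, Jiang, Munagala and Wang [8]. We also adapt witness counting for rent-or-buy problems [4, 18], the scale-by-scale analysis of online Steiner forests [6], random-radius partitions [5], and online fractional covering and its rounding [2, 14].

## 2 Connected facility leasing

An instance of CFLe has a finite metric $(V,d)$, viewed as a complete graph, facilities $F\subseteq V$, a root $r\in F$, positive lease lengths $\delta_1,\dots,\delta_K$, and a factor $M\ge1$. A lease $(f,k,\hat t)$ costs $\gamma^f_k\ge0$ and is active during $[\hat t,\hat t+\delta_k)$. Leases at $r$ are free. Requests $(j,t)$, with $j\in V$, arrive in nondecreasing order of $t$, and we process simultaneous requests one at a time. Each must be assigned on arrival to an active lease whose facility is joined to $r$ by core edges. We pay for the leases, the assignment distances, and $M$ times the length of the core.

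Fix an optimum offline solution with core $\mathcal T^*$. Its cost $\mathrm{opt}$ is the sum of a leasing cost $L^*$, a connection cost $C^*$, and a core cost $S^*=M\,d(\mathcal T^*)$.

The **ends** of a request $(j,t)$ are $j$ and $r$, and this occurrence of $j$ is a **terminal**. For a terminal $u$, let $\lambda(u)$ be the distance between the ends of its request, and let $c^*(u)$ be the connection cost of that request in the optimum. Requests whose ends coincide cost nothing and are ignored. We use only the following facts about the optimum.

- **(A)** The ends of the request of $u$ are joined by a simple path whose edges outside $\mathcal T^*$ have total length at most $c^*(u)$. In particular, $\lambda(u)\le\mathrm{opt}$.
- **(B)** If $c^*(u)<\lambda(u)$, then the optimum has a lease within distance $c^*(u)$ of $u$ that is active when $u$ arrives.
- **(C)** $\sum_uc^*(u)\le2C^*$.

Assume for now that we know a power of two $N\ge4$ bounding the number of terminals. Put
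$$\kappa=\min\{K,\,2\lg N+1\},\qquad h=\lceil\lg(\kappa+1)\rceil,\qquad R=2^h .$$
Then $\kappa<R\le2\kappa\le5\lg N$. From now on, powers of two may have negative exponents.

For each power of two $\Delta$, called a **scale**, we run an independent procedure. It receives the terminals $u$ with $\lambda(u)/N\le\Delta\le\lambda(u)$ and tries to give each an active lease within distance $O(\Delta)$. In Sections 2.1–2.3 we fix $\Delta$ and write
$$a_i=\Delta/2^i\quad(0\le i\le h),\qquad\rho=a_h=\Delta/R,\qquad\varepsilon=\frac{\Delta}{160\lg N}\le\frac\rho{32}.$$
In the analysis, a terminal received by this scale is **good** if $c^*(u)\le\varepsilon$, and **bad** otherwise. Let $b$ be the number of bad terminals.

### 2.1 Sites and regions

A terminal $u$ passes **test** $i$ if at least $M/2^i$ of the terminals received so far, including $u$, lie within distance $a_i/4$ of $u$. It is **admitted** if it passes tests $0,\dots,h$. Otherwise the scale **rejects** it.

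We maintain sets $H_0\subseteq\dots\subseteq H_h$ of admitted terminals. Members of $H_h$ are **sites**, and members of $H_0$ are **centers**. Let $u$ be admitted. If some site is within distance $\rho$ of $u$, we make it the site of $u$.

Otherwise $u$ becomes its own site. Let $i$ be the least index such that $d(u,H_l)>a_l$ for all $l\ge i$. We add $u$ to $H_i,\dots,H_h$ and give it the integer **weight** $2a_i/\rho$. If $i=0$, then $u$ starts a new **region**. If $i>0$, we buy a core edge from $u$ to a site of $H_{i-1}$ within distance $a_{i-1}=2a_i$, and $u$ joins the region of that site.

Members of $H_i$ are pairwise more than $a_i$ apart. Each region is a tree whose sites lie within distance $2\Delta$ of its center. This whole construction is deterministic.

**Lemma 1.** *For each $i$, we have $Ma_i|H_i|\le\min\{16S^*+\Delta b,\ N\Delta\}$. The number of terminals that are not admitted is at most $b+64(h+1)S^*/\Delta$.*

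*Proof.* Let $4\varepsilon\le a\le2\Delta$, and let $U$ be a set of good terminals that are pairwise more than $a$ apart. We claim that
$$|U|\le 8\,d(\mathcal T^*)/a.\tag{1}$$
For $u\in U$, let $\varphi_u(x)=\max\{0,a/2-d(u,x)\}$. This function is 1-Lipschitz, and it drops by $a/2$ along the path in (A), because $\lambda(u)\ge\Delta$. Edges outside $\mathcal T^*$ account for at most $a/4$ of the drop. Hence $\sum_{xy\in\mathcal T^*}|\varphi_u(x)-\varphi_u(y)|\ge a/4$. At every point at most one $\varphi_u$ is positive, so an edge $xy$ contributes at most $2d(x,y)$ to all these sums together. This proves (1).

The balls of radius $a_i/4$ around the members of $H_i$ are disjoint, and each contains at least $M/2^i$ terminals. Thus $Ma_i|H_i|\le N\Delta$, and at most $2^ib/M$ of these balls contain no good terminal. Choose a good terminal in each remaining ball. By (1) with $a=a_i/2$, there are at most $16\,d(\mathcal T^*)/a_i$ such balls. The first statement follows.

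For the second, take a maximal set $U$ of good terminals that are pairwise more than $a_i/8$ apart. The balls of radius $a_i/8$ around $U$ cover the good terminals, and in each ball fewer than $M/2^i$ terminals fail test $i$. By (1), at most $(M/2^i)\cdot64\,d(\mathcal T^*)/a_i=64S^*/\Delta$ good terminals fail test $i$. Sum over $i$. ∎

### 2.2 Connecting facilities ahead of the demand

An **offer** is a pair $(f,k)$ with $\gamma^f_k\le N\Delta$. Its duration is $\delta_k$, and its **price** is the least power of two that is at least $\max\{\gamma_k^f,\Delta/N\}$. There are at most $2\lg N+1$ prices.

We partition the offers into $\kappa$ **chains**, some possibly empty: by type if $\kappa=K$, and by price otherwise. In either case, each chain has a linear order in which a better offer has no larger price and no smaller duration. Fix such orders.

The next lemma is a form of the stable lottery theorem of [8]. We include a proof because we will run its procedure on an implicitly given set of candidates.

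**Lemma 2.** *Suppose that each of $m\ge1$ voters has a weak order on a nonempty finite set $\mathcal P$, and let $q\ge1$ be an integer. Let $v(P,Q)$ count the voters who strictly prefer $P$ to every member of $Q$. There is a random multiset $Q$ of $q$ members of $\mathcal P$ such that $\mathbb E[v(P,Q)]\le4m/q$ for every $P\in\mathcal P$.*

*Proof.* Let $J=\lceil q\lg(2|\mathcal P|)\rceil$. For $j=1,\dots,J$, form $Q_j$ by drawing $q$ independent samples with probabilities proportional to
$$\omega_j(P)=(1+1/m)^{\sum_{i<j}v(P,Q_i)}.$$
Return $Q_j$ for a uniformly random $j$.

Let $g_j$ be the $\omega_j$-weighted average of $v(P,Q_j)/m$ over $P$. Among $q+1$ independent samples, the last is a given voter's strict favorite with probability at most $1/(q+1)$. So $\mathbb E[g_j]\le1/q$.

For $0\le v\le m$ we have $2^{v/m}\le(1+1/m)^v\le1+2v/m$. Thus round $j$ multiplies the total weight by at most $1+2g_j\le2^{3g_j}$. Comparing $\omega_{J+1}(P)$ with the final total weight gives
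$$\frac1m\sum_jv(P,Q_j)\le\lg|\mathcal P|+3\sum_jg_j .$$
Take expectations and divide by $J$. ∎

Now fix a region with center $z$. An offer is **near** a site $x$ if its facility is within distance $2\rho$ of $x$. It is **local** if its facility is within distance $3\Delta$ of $z$. Offers near a site of the region are local, since $2\rho\le\Delta$.

Let $A$ be the current set of points that the region has connected to $z$. It will consist of sites and of facilities of local offers. The region **holds** the offers whose facility is in $A$.

The **clock** of a site is the total weight of the region just after that site joins. Clocks are distinct integers, and the first one is $2R$. Halving the integer interval $[0,R^2)$ repeatedly gives a binary tree of intervals of depth $2h$. A **right interval** is a right child $I$ in this tree, and $I'$ denotes its left sibling. Let $\mathrm{Rep}(I)$ be the set of chains that Algorithm 1 repairs at sites with clock in $I$.

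Let $I$ be a right interval with $m=|\mathrm{Rep}(I')|\ge1$. A **plan** for $I$ is a sequence of $m$ local offers, one from each chain of $\mathrm{Rep}(I')$ in any order, whose facilities $f_1,\dots,f_m$ satisfy
$$\sum_{j=1}^m\left\lceil\frac{\min\{d(f_j,f_{j-1}),\,d(f_j,A)\}}{\rho}\right\rceil\le2|I|+5m,\tag{2}$$
where $f_0=z$. Buying the plan means connecting these facilities in order, which takes length at most $(2|I|+5m)\rho$. Plans exist, since the region holds an offer of every chain it has repaired. Each chain of $\mathrm{Rep}(I')$ is a voter, and it ranks plans by the offer they contain from that chain.

> **Input:** a new site $x$ of the region, with clock $\tau$, already added to $A$
>
> 1. **If** $\tau\ge R^2$: connect the best local offer of each chain directly to $z$, unless it is already held, and **return**.
> 2. **For each** right interval $I$ such that $x$ is the first site with clock in $I$ and $\mathrm{Rep}(I')\ne\emptyset$: draw $q=4h$ plans for $I$ by Lemma 2, and buy them.
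> 3. **For each** chain whose best offer near $x$ is better than all its held offers: **repair** the chain by buying the edge from $x$ to the facility of that offer.

**Algorithm 1:** Connecting facilities to a region.

**Lemma 3.** *Once a site $x$ is processed, for every offer near $x$ the region holds an offer of the same chain that is at least as good. If the final weight of the region is $W$, then the expected length of all its edges is $O(h^2W\rho)$. Algorithm 1 runs in time $2^\kappa$ times a polynomial.*

*Proof.* Steps 1 and 3 ensure the first statement. The edges between sites have total length at most $W\rho$. Step 1 buys edges at most once, of length at most $3\kappa\Delta\le3R^2\rho\le3W\rho$.

Consider the lottery for a right interval $I$, and condition on everything that precedes it. The sites with clock in $I$ are determined by the input. For each chain $c\in\mathrm{Rep}(I')$, let $o_c$ be the best offer of $c$ that is currently held or is near one of those sites. We claim that these offers, suitably ordered, form a plan $P^*$.

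The facility of $o_c$ is within distance $2\rho$ of a point $y_c$ that is in $A$ or is a site with clock in $I$. Let
$$d_A(x,y)=\min\{d(x,y),\ d(x,A)+d(y,A)\}$$
be the distance after contracting $A$. The first site with clock in $I$ is already in $A$. The others have total weight less than $|I|$, and each is attached to an earlier site. So, after the contraction, a tree of length at most $|I|\rho$ spans $A$ and all the points $y_c$.

A tour around this tree orders the points as $y_1,\dots,y_m$ with $\sum_jd_A(y_{j-1},y_j)\le2|I|\rho$, where $y_0=z$. In this order, the $j$-th numerator in (2) is at most $d_A(f_{j-1},f_j)\le d_A(y_{j-1},y_j)+4\rho$. Rounding adds at most 1 per term, so (2) holds and the claim follows.

A chain of $\mathrm{Rep}(I')$ can be repaired during $I$ only if it strictly prefers $P^*$ to all the plans drawn. By Lemma 2, after removing the conditioning,
$$\mathbb E\,|\mathrm{Rep}(I')\cap\mathrm{Rep}(I)|\le\tfrac1h\,\mathbb E\,|\mathrm{Rep}(I')|.$$
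Since $\mathrm{Rep}(I'\cup I)=\mathrm{Rep}(I')\cup\mathrm{Rep}(I)$, we obtain
$$\mathbb E\,|\mathrm{Rep}(I')|+\mathbb E\,|\mathrm{Rep}(I)|\le\left(1+\tfrac1h\right)\mathbb E\,|\mathrm{Rep}(I'\cup I)|.$$
At the root interval, at most $\kappa$ chains are repaired. Hence, at every depth,
$$\sum_{I\text{ at that depth}}\mathbb E\,|\mathrm{Rep}(I)|\le(1+1/h)^{2h}\kappa<8\kappa.\tag{3}$$

At depth $2h$, the left side of (3) is the expected number of repairs. So Step 3 buys expected length at most $16\kappa\rho$.

A right interval $I$ that contains a clock satisfies $|I|\le\min I\le W$, and so it lies in $[0,2W)$. By (2) and (3), the plans at one depth have expected length at most $4h(4W+40\kappa)\rho$. There are $2h$ such depths and $W\ge2R>\kappa$, which gives the bound on the length.

It remains to implement the lottery. There are at most $(|F|K)^\kappa$ plans, so the number of rounds is polynomial. Given the earlier rounds, $\omega_j(P)$ is a product of one factor for each offer of $P$, depending on that offer alone. We can therefore sum these weights by dynamic programming. A state records the set of chains used, the last facility, and the partial sum in (2), which is an integer at most $2R^2+5\kappa$. Tracing back through the table at random samples a plan with the required probability. ∎

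### 2.3 Leasing the connected facilities

We need a parking permit algorithm whose menu changes over time. **Demands** $j=1,2,\dots$ arrive at nondecreasing times $t_j$. Each presents at most one offer from each of $\kappa$ chains. We may lease, starting at $t_j$, any offer presented so far. If we then have no lease active at $t_j$, we pay a penalty $\Delta$. The prices and $\Delta$ are powers of two.

A set of demands is a **group of price $\gamma$** if there are a chain $c$ and an interval $[\hat t,\hat t+\delta)$ with the following property: every demand of the set arrives in the interval and presents an offer of $c$ with price at most $\gamma$ and duration at least $\delta$.

**Lemma 4.** *For any number $\kappa$ of chains, there is a randomized polynomial-time online algorithm of expected cost at most $9\sum_j\alpha_j$. The numbers $\alpha_j\in[0,\Delta]$ are determined by the demands, and their sum over any group of price $\gamma$ is at most $(1+\lg(\kappa+1))\gamma$.*

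*Proof.* We maintain fractional leases, called **pieces**, each with a mass. Let $y_c$ be the mass of the currently active pieces of chain $c$. When $j$ arrives, set $\alpha_j=0$, and let $\eta$ be the minimum of $\Delta$ and the prices that $j$ presents. While $\sum_cy_c<1$ and $\alpha_j<\Delta$, do the following:

- increase $\alpha_j$ by $\eta$;
- for each offer presented by $j$, of chain $c$ and price $p$, create a piece of that offer with mass $(y_c+1/\kappa)\eta/p$, starting at $t_j$.

Since $\Delta/\eta$ is an integer, $\alpha_j\le\Delta$. If $\eta<\Delta$, each iteration doubles $y_c+1/\kappa$ for the cheapest offer, so there are $O(\lg\kappa)$ iterations. An iteration has fractional cost at most $2\eta$. Thus the total fractional cost is $\Phi\le2\sum_j\alpha_j$.

Fix a group with chain $c$ and price $\gamma$. Let $s$ be the mass of the pieces of $c$ created so far by its demands. These pieces stay active until the interval of the group ends. So $s\le y_c<1$ at the start of every iteration for a demand of the group. Since $\eta\le\gamma$, such an iteration multiplies $s+1/\kappa$ by at least $1+\eta/\gamma\ge2^{\eta/\gamma}$. Hence the values of $\eta$ in all these iterations but the last sum to at most $\gamma\lg(\kappa+1)$. The last is at most $\gamma$.

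To round, draw one uniform $\theta\in(0,1]$. Say that a piece is **counted** at $j$ if it was created by $j$ or earlier and is active at $t_j$. Let $Y_p(j)$ be the mass of the pieces of price at least $p$ counted at $j$. If no integral lease is active at $t_j$, find the largest power of two $p$ with $Y_p(j)\ge\theta$, and lease the longest offer of price at most $p$ presented so far. Call this a **$p$-purchase**. If there is no such $p$, pay the penalty. In that case $\alpha_j=\Delta$, so the penalties total at most $\sum_j\alpha_j$.

Fix $p$. Let $\delta(j)$ be the longest duration of an offer of price at most $p$ presented up to demand $j$. This is nondecreasing in $j$. Starting from the first demand for which it is defined, split the demands into consecutive epochs: the epoch that starts with $j$ contains the later demands that arrive before time $t_j+\delta(j)$.

A $p$-purchase lasts until the end of its epoch, so an epoch has at most one. It requires $Y_{2p}(j)<\theta\le Y_p(j)$ for some $j$ in the epoch. Its probability is thus at most $\max_jY_p(j)-\min_jY_{2p}(j)$, with $j$ ranging over the epoch. This is at most the total mass of

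- the pieces of price $p$ counted at some demand of the epoch, and
- the pieces of larger price counted at some, but not all, of its demands.

A piece of price $p$ expires by the end of the epoch after the one that created it, so it is of the first kind at most twice. The demands at which a piece is counted are consecutive, so it is of the second kind at most twice. The expected number of $p$-purchases is therefore at most twice the mass of the pieces of price at least $p$. Multiplying by $p$ and summing over $p$ bounds the expected leasing cost by $4\Phi\le8\sum_j\alpha_j$. ∎

We split the admitted terminals into **cells**, and run one copy of this algorithm in each cell. Every admitted terminal $v$ draws an independent integer $G_v\ge1$ with $\Pr[G_v=g]=2^{-g}$. It gets a ball of radius $2\varepsilon\min\{G_v,2\lg N\}$. An admitted terminal joins the cell of the earliest ball that contains it, possibly its own. Cells have diameter at most $\Delta$.

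**Lemma 5.** *A fixed set $U$ of admitted terminals of diameter at most $2\varepsilon$ meets at most 3 cells in expectation.*

*Proof.* First ignore the truncation at $2\lg N$, and reveal the radii in order of arrival. Suppose that a ball reaches a terminal of $U$ that no earlier ball contains. By memorylessness, with conditional probability $1/2$ its radius exceeds the least radius that does so by at least $2\varepsilon$. It then contains all of $U$. So the expected number of cells is at most 2. The truncation changes some radius with probability at most $N\cdot N^{-2}$, and $|U|\le N$, so it adds at most 1. ∎

After its site is processed, an admitted terminal $u$ becomes a demand in its cell. It presents the best offer of each chain that the region of its site holds. If the cell pays the penalty, the scale rejects $u$.

Otherwise the scale **accepts** $u$ and returns an active lease of the cell. The offer of that lease was presented by some terminal $u'$ of the cell, so its facility $f$ is connected to the center of the region of $u'$. Denote this center by $z_\Delta(u)$. Since $d(u,u')\le\Delta$ and $d(u',z_\Delta(u))\le3\Delta$,
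$$d(u,z_\Delta(u))\le4\Delta\qquad\text{and}\qquad d(u,f)\le7\Delta.\tag{4}$$

Let $\mathrm{cost}(\Delta)$ be the cost of the leases and core edges of the scale, plus $\Delta$ for each rejected terminal, plus $M\Delta$ for each center.

**Lemma 6.** $\mathbb E[\mathrm{cost}(\Delta)]=O(h^3)\cdot\min\{L^*+S^*+\Delta+\Delta b,\ N\Delta\}$.

*Proof.* The total weight of the regions is at most $2\sum_ia_i|H_i|/\rho$. By Lemmas 1 and 3, the core edges, the centers and the terminals that are not admitted (of which there are at most $N$) respect the stated bound.

The remaining cost is at most that of the cells. By Lemma 4, it suffices to bound $\mathbb E[\sum_u\alpha_u]$. Clearly $\sum_u\alpha_u\le N\Delta$, and bad terminals contribute at most $\Delta b$.

By (B), we can assign each good admitted terminal to an active lease of the optimum within distance $\varepsilon$. Let $U$ be the set assigned to a lease $(f,k,\hat t)$. If $\gamma^f_k>N\Delta$, then $U$ contributes less than $\gamma^f_k$. Otherwise $(f,k)$ is an offer, and it is near the site of every terminal of $U$. By Lemma 3, the terminals of $U$ in any one cell form a group of price $2\gamma^f_k+\Delta/N$. By Lemmas 4 and 5, $U$ contributes at most $3(h+1)(2\gamma^f_k+\Delta/N)$ in expectation. At most $N$ leases are assigned a terminal, so the good terminals contribute $O(h)(L^*+\Delta)$. ∎

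### 2.4 Combining the scales

To **link** two points is to buy the edge between them, unless the core already connects them.

> **Input:** a new terminal $u$; let $\Delta_0$ be the largest power of two with $\Delta_0\le\lambda(u)$
>
> 1. Send $u$ to every scale in $[\lambda(u)/N,\lambda(u)]$.
> 2. **If** scale $\Delta_0$ rejects $u$: assign $u$ to a free lease at $r$, and **return**.
> 3. Let $\Delta(u)$ be the least scale such that all scales in $[\Delta(u),\Delta_0]$ accept $u$.
> 4. **For each** scale $\Delta$ with $\Delta(u)\le\Delta<\Delta_0$: link $z_\Delta(u)$ and $z_{2\Delta}(u)$.
> 5. Link $z_{\Delta_0}(u)$ and $r$, and assign $u$ to the lease returned by scale $\Delta(u)$.

**Algorithm 2:** Online algorithm for CFLe.

**Theorem 1.** *For every $M\ge1$, CFLe has a randomized polynomial-time online algorithm that is $O(\lg n\cdot\lg^3\min\{K,\lg n\})$-competitive against an oblivious adversary. It does not need to know $n$.*

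*Proof.* Steps 4 and 5 of Algorithm 2 connect the assigned facility to $r$. The scales may also acquire edges and leases that are not yet connected to $r$. We postpone each such edge until it is connected to $r$, and each lease until its first use, and we omit edges that close a cycle. This keeps all assignments valid and does not increase the cost.

A link of Step 4 is said to have scale $\Delta$, and a link of Step 5 has scale $\Delta_0$. By (4), a link of scale $\Delta$ has length at most $12\Delta$. The edges bought for these links form a forest on $r$ and the centers of scales $\Delta$ and $2\Delta$. So they cost at most $12(\mathrm{cost}(\Delta)+\mathrm{cost}(2\Delta))$.

In Step 2, the terminal pays less than $2\Delta_0$ and was rejected by scale $\Delta_0$. In Step 5 it pays at most $7\Delta(u)$, and either scale $\Delta(u)/2$ rejected it or $\Delta(u)<2\lambda(u)/N$. By (A), terminals of the last kind pay at most $14\,\mathrm{opt}$ together. Hence the total cost is $O(\mathrm{opt}+\sum_\Delta\mathrm{cost}(\Delta))$.

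Let $\Lambda=\max_u\lambda(u)\le\mathrm{opt}$. Scales above $\Lambda$ receive no terminal. By the second bound of Lemma 6, the scales $\Delta\le\Lambda/N$ have total expected cost $O(h^3\Lambda)$. There are $\lg N$ other scales, and we apply the first bound to them. A terminal $u$ is bad only at scales $\Delta<160\lg N\cdot c^*(u)$, so by (C) the terms $\Delta b$ sum to $O(\lg N)\,C^*$. The expected cost is therefore $O(h^3\lg N)\,\mathrm{opt}$.

To remove the knowledge of $N$, work in phases. Phase $i\ge1$ starts afresh with $N=2^{2^i}$ and serves the next $N/2$ requests, whose optimum is at most $\mathrm{opt}$. The values of $\lg N$ grow geometrically, and the last phase has $N\le4n^2$. Summing over the phases gives the stated ratio. The running time is polynomial because $2^\kappa\le2N^2$. ∎

## 3 Multi-commodity connected facility leasing

In MCFLe there is no root, the core is a forest, and a request $(u,v,t)$ has two arbitrary ends. Its connection cost is the length of a shortest route from $u$ to $v$ when travel is free between any two facilities that have leases active at $t$ and lie in the same core tree. A route may use several trees. An online algorithm may use only what it has acquired by time $t$. Leases and core edges cost the same as in CFLe.

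We make both ends of a request terminals, and apply Step 1 of Algorithm 2 to each. They have the same top scale $\Delta_0$. If it rejects either of them, we connect $u$ and $v$ directly. Otherwise we apply Steps 3 and 4 to both, and link $z_{\Delta_0}(u)$ and $z_{\Delta_0}(v)$. The request then travels through the leases returned by scales $\Delta(u)$ and $\Delta(v)$.

**Theorem 2.** *For every $M\ge1$, MCFLe has a randomized polynomial-time online algorithm that is $O(\lg n\cdot\lg^3\min\{K,\lg n\})$-competitive against an oblivious adversary.*

*Proof.* Replace each free step of an optimum route by a core path, and remove cycles. This gives (A). A route of cost less than $d(u,v)$ has a free step, and so it reaches an active lease from either end. This gives (B). Each request has two terminals, which gives (C). Hence Lemmas 1–6 apply.

The two leases used by a request are in the same core tree, so its connection cost is at most $7\Delta(u)+7\Delta(v)$. A direct connection costs less than $2\Delta_0$ and follows a rejection at scale $\Delta_0$. By (4), the new link has length at most $10\Delta_0$, and it joins two centers of scale $\Delta_0$. These are the properties used to bound the cost in Theorem 1, so that bound holds here too. The same phases work, since $N/2$ requests have $N$ terminals. ∎

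Taking a single lease type that never expires, we obtain the following.

**Corollary 1.** *For every $M\ge1$, MCFL has a randomized $O(\lg n)$-competitive algorithm against an oblivious adversary.*

## 4 Leasing-connected facility leasing

In LeCFLe and MLeCFLe there are $K^F$ facility lease types and $K^E$ edge lease types. Leasing an edge $e$ with type $k$ costs $\gamma^E_kd(e)$, where $\gamma_k^E\ge1$, and lasts for time $\delta^E_k$. Requests are served as in CFLe and MCFLe, respectively, except that the core at time $t$ consists of the edges with an active lease. Leases at the root are again free. Facts (A)–(C) still hold, where $\mathcal T^*$ in (A) is now the optimum core at the time of the request.

We use the following form of the tree embedding theorem.

**Theorem 3 ([9]).** *One can sample in polynomial time a partition of $V$ into clusters for every power of two $a$, called its level, with these properties. Level $a$ refines level $2a$, its clusters have diameter at most $a$, and all sufficiently high levels have a single cluster. For all $x,y\in V$, the expected sum of the levels that separate $x$ and $y$ is $O(\lg|V|)\,d(x,y)$.*

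Sample these partitions, and regard clusters of different levels as distinct. Choose a representative point in each cluster. In LeCFLe, choose $r$ whenever possible. Let $q$ be the least power of two with $q^2\ge K^F$.

Each cluster $C$ of level $a$ that contains a facility holds an election. The candidates are its subclusters of level $a/q$ that contain a facility. The voters are the facility lease types, and type $k$ ranks candidates by their cheapest facility of type $k$. We elect $q$ candidates by Lemma 2. The **bundle** of a cluster $C$ of level $a$ consists of the following edges, where items 2 and 3 apply only if $C$ contains a facility.

1. The edge from the representative of $C$ to that of its parent.
2. The edges from the representative of $C$ to those of its elected subclusters. Also, for each $k$, the edge from the cheapest facility of type $k$ in the elected subclusters to the representative of its subcluster.
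3. For each type $k$ that strictly prefers $C$ to all the clusters elected by the ancestor of $C$ at level $qa$, the edge from the representative of $C$ to the cheapest facility of type $k$ in $C$.

By Lemma 2, given the partitions, the expected length of the bundle is at most
$$2a+qa+K^Fa/q+4K^Fa/q\le8qa .$$

If $C$ contains a facility, its **menu** has one facility for each type $k$. This is the facility from item 3 if there is one, and otherwise the one from item 2 of the ancestor at level $qa$. It lies within distance $qa$ of every point of $C$, and for type $k$ it is at least as cheap as every facility in $C$. Other clusters have empty menus.

Every cluster of level $a$ runs two copies of the algorithm of Lemma 4, with penalty $qa$, one chain per lease type, and prices rounded up to powers of two.

- In the **edge copy**, every demand presents each edge type $k$, with duration $\delta_k^E$ and price $qa\gamma^E_k$. A purchase leases the whole bundle with that type.
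- In the **facility copy**, every demand presents the menu. If the menu has a free lease, we simply use that lease each time and put $\alpha_j=0$.

> **Input:** the $i$-th request, whose ends are at distance $\lambda>0$
>
> 1. Call a level $a$ *relevant* if it separates the ends and $qa\ge\lambda/(2i^2)$.
> 2. **For each** terminal $u$ of the request and each relevant level $a$: send $u$ to the edge copy of its cluster and, if $qa<\lambda$, also to the facility copy. Say that $u$ *passes* the level if no penalty is paid for it.
> 3. Let $a(u)$ be the least relevant level such that $u$ passes it and all higher relevant levels, or $\infty$ if there is none.
> 4. **If** $qa(u)<\lambda$ for every terminal $u$ of the request, connect each $u$ to an active lease of its facility copy at level $a(u)$. **Otherwise** connect the ends directly.

**Algorithm 3:** Online algorithm for LeCFLe and MLeCFLe.

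**Theorem 4.** *For arbitrary factors $\gamma^E_k\ge1$, Algorithm 3 runs in polynomial time and is $O(\lg K^F\lg n+\sqrt{K^F}\lg K^E\lg|V|)$-competitive for LeCFLe and MLeCFLe against an oblivious adversary.*

*Proof.* A request involves polynomially many clusters, and an election has at most $|V|$ candidates. So the running time is polynomial.

If $qa(u)<\lambda$, then level $qa(u)$ is relevant. The bundles of the clusters of $u$ are active at all relevant levels from $a(u)$ upward. They connect the facility used by $u$ to the representative of the lowest cluster that contains both ends. In LeCFLe this representative is $r$. So the solution is feasible.

The highest level with $qa<\lambda$ is relevant and has $qa\ge\lambda/2$. Hence a direct connection follows a penalty of at least $\lambda/2$. Otherwise a terminal pays at most $qa(u)$, and either it caused a penalty of $qa(u)/2$ or $qa(u)<\lambda/i^2$. Since $\lambda\le\mathrm{opt}$, the connection cost is at most twice the penalties plus $O(\mathrm{opt})$.

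Given the partitions, the edge copies are independent of the elections. So each of their purchases has expected real cost at most 8 times its price. By Lemma 4, it remains to bound the expected sum of the numbers $\alpha$ in all copies.

Consider a demand $u$ in the edge copy of a cluster $C$ of level $a$. The path in (A) leaves $C$ through some edge. If the optimum has an active lease of type $k$ on that edge, assign $u$ to this lease. The demands of $C$ assigned to one lease form a group of price $2qa\gamma^E_k$. A lease has at most two groups at each level that separates the ends of its edge, and none at other levels. If the edge has no active lease, charge $\alpha_u\le qa$ to it. By Theorem 3, Lemma 4 and (C), the edge copies contribute
$$O(q\lg K^E\lg|V|)\,S^*+O(q\lg|V|)\,C^*.$$

For the facility copies, let $\Lambda=\max_u\lambda(u)$. The levels with $qa\le\Lambda/n$ contribute $O(\Lambda)$, and only $O(\lg n)$ other levels receive demands. A terminal with $c^*(u)\ge\lambda(u)$ contributes at most $2c^*(u)$ over all levels.

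Assign every other terminal $u$ to a lease $(f,k,\hat t)$ given by (B). The levels that separate $u$ from $f$ contribute $O(q\lg|V|)\,c^*(u)$ in expectation. At any one level, the demands that are assigned to this lease and lie in the cluster of $f$ form a group of price $2\gamma^f_k$, unless the menu has a free lease and they cost nothing. Thus the facility copies contribute
$$O(\Lambda)+O(q\lg|V|)\,C^*+O(\lg K^F\lg n)\,L^*.$$
Since $\Lambda\le\mathrm{opt}$ and $q<2\sqrt{K^F}$, the theorem follows. ∎

## 5 Future research directions

For CFLe and MCFLe with unbounded $K$, a gap of $O((\lg\lg n)^3)$ remains, and we do not know whether ratio $O(\lg n)$ is attainable. For leased cores we have no matching lower bound. It would be interesting to replace the factor $\sqrt{K^F}$ in Theorem 4 by a polylogarithmic one, and to remove the dependence on $|V|$. Finally, Lemma 3 uses nothing about leases except that the offers form $\kappa$ linear orders. It may therefore apply to other online problems in which a network has to reach several kinds of service.
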